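\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ing}{\mathrm{Ing}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\Sig}{\overline{\Sigma}}

\title{The Quantum Entropy Cone of Four-Party Markov States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which equalities in strong subadditivity or weak monotonicity force the
entropies of a finite-dimensional quantum state to obey linear rank
inequalities. We show that every 4-party state with $I(A:BC|D)=0$ has its
entropy vector in the stabiliser cone. Under this constraint, the classic
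inequalities and the Ingleton inequalities therefore generate all valid linear
inequalities, while the classic ones alone do not. We find all single
equalities which force 4-party entropy vectors into the stabiliser cone, and all
sets of elementary weak monotonicity equalities which force a given Ingleton
inequality on the four parties.

We also show that Kinser's inequality for $N\ge4$ parties holds for all pure
states exactly when $N\le5$, and we reduce the existence of a new unconstrained
4-party inequality to a question about one ray. Our constraints must hold
exactly; the unconstrained problem remains open.
\end{abstract}

\section{Introduction}

\subsection{Background}

The von Neumann entropies $S(J)=-\tr\rho_J\log\rho_J$ of the marginals of an
$N$-party state form its entropy vector. The closure $\Sig_N$ of the set of
these vectors is a convex cone \cite{Pip}. It lies in the polyhedral cone
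$\Gamma_N$ defined by the \emph{classic inequalities}, strong subadditivity
\cite{LR} and weak monotonicity:
\begin{align}
 S(J)+S(K)&\ge S(J\cap K)+S(J\cup K), \tag{SSA}\\
 S(J)+S(K)&\ge S(J\setminus K)+S(K\setminus J). \tag{WMO}
\end{align}
The two cones agree for $N\le3$ \cite{Pip}. Whether they agree for $N=4$ is not
known.

Linden, Mat\'u\v{s}, Ruskai and Winter \cite{LMRW} determined the part of
$\Sig_4$ generated by stabiliser states. It is cut out of $\Gamma_4$ by the
permutations of the Ingleton inequality
\begin{equation}
 \ing(AB:CD)=I(A:B|C)+I(A:B|D)+I(C:D)-I(A:B)\ge0 ; \tag{ING}\label{eq:ing}
\end{equation}
see also \cite{GW}. They noticed that \eqref{eq:ing} also holds for every pure
4-party state, and asked whether Kinser's generalisation \cite{Kin} holds for
pure $N$-party states.

Purity is a condition on the entropy vector alone: it turns several instances
of (WMO) into equalities. This suggests a general question. Which equalities
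force an arbitrary state, with no group structure, to have entropies like
those of stabiliser states?

\subsection{Constrained inequalities}

For four random variables, Ingleton inequalities which hold under conditional
independence assumptions are central to the work begun by Mat\'u\v{s} and
Studen\'y \cite{MS}. Their list is now complete \cite{Stu,Boe}. In the quantum
case, Linden and Winter \cite{LW} found an inequality, independent of the
classic ones, which holds when three conditional mutual informations vanish.
Cadney, Linden and Winter \cite{CLW} obtained infinite families under two such
constraints, and a further constrained inequality appears in \cite{Maj}. These
results give individual inequalities. They do not identify the cone of the
states which meet the constraints.

Classical inequalities cannot simply be carried over. Sun \cite{Sun} and
Fanizza \cite{Fan} have shown that the Zhang--Yeung inequality \cite{ZY} fails
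when it is conditioned on a quantum system.

\subsection{Results and structure of the paper}

All systems are finite-dimensional. Section~\ref{sec:prelim} fixes notation
and states the results we quote.

In Section~\ref{sec:force} we prove that the single equality
$S(C|A)+S(C|BD)=0$ implies \eqref{eq:ing}. This does not follow from the
classic inequalities. In Section~\ref{sec:example} we construct a state which
violates \eqref{eq:ing}, although its purifying system is uncorrelated with
each of $AB$, $C$ and $D$.

Section~\ref{sec:markov} combines the two. Our main result,
Theorem~\ref{thm:main}, determines the cone generated by the 4-party states
with $I(A:BC|D)=0$: it is a face of the stabiliser cone. The theorem also says
exactly which single equalities in (SSA) or (WMO) have this effect.
Theorem~\ref{thm:wmo} says how far purity can be weakened, in terms of (WMO),
without losing \eqref{eq:ing}.

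In Section~\ref{sec:pure} we answer the question on Kinser's inequalities. They
hold for pure states of four or five parties, and fail from six parties on. In
Section~\ref{sec:cone} we show that $\Sig_4=\Gamma_4$ if and only if one
particular ray lies in $\Sig_4$. We do not decide whether it does.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are to base $2$. For disjoint sets of parties we write
$S(X|Z)=S(XZ)-S(Z)$ and $I(X:Y|Z)=S(X|Z)-S(X|YZ)$. The classic inequalities
then read $I(X:Y|Z)\ge0$ and $S(X|Y)+S(X|Z)\ge0$. Elements of $\Gamma_N$ are
called poly-quantoids.

An expression $\sum_J c_JS(J)$ is \emph{balanced} if $\sum_{J\ni x}c_J=0$ for
every party $x$. Its value does not change when a party receives an additional
uncorrelated system. The Ingleton expression is balanced.

\subsection{Purification and the stabiliser cone}

We regard a state on $ABCD$ as the marginal of a pure state on $ABCDE$, so that
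complementary subsets of the five parties have equal entropy. Poly-quantoids
are extended to five parties by the same rule. Every non-trivial instance of
(SSA) or (WMO) then takes the form
\begin{equation}\label{eq:general}
 I(X:Y|Z)=I(X:Y|W)\ge0,
\end{equation}
where $X,Y,Z,W$ partition the five parties, $X$ and $Y$ are non-empty, and $Z$
and $W$ may be empty.

The letters $a,b,c,d,e$ stand for the five parties in any order. By
complementarity,
\begin{align}
 I(a:b|c)&=S(ac)+S(bc)-S(c)-S(de),\label{eq:cmi}\\
 \ing(ab:cd)&=S(ab)+S(ac)+S(ad)+S(bc)+S(bd)\nonumber\\
 &\qquad-S(a)-S(b)-S(cd)-S(ce)-S(de).\label{eq:ingpairs}
\end{align}
The last expression is symmetric under $a\leftrightarrow b$ and under
$c\leftrightarrow d$, so there are $30$ Ingleton inequalities.

\begin{theorem}[\cite{LMRW}]\label{thm:LMRW}
The cone $\Lambda_4$ of 4-party poly-quantoids which satisfy the $30$ Ingleton
inequalities is generated by finitely many entropy vectors of pure 5-party
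stabiliser states, and it contains the entropy vectors of all such states.
\end{theorem}

We call $\Lambda_4$ the \emph{stabiliser cone}. Table~\ref{tab:rays} shows two
of its generators: ray~0 of \cite{LMRW}, with the parties relabelled, and an
EPR pair on $AB$. It also shows two extreme rays of $\Gamma_4$, found in
\cite{LW}, which lie outside $\Lambda_4$. Note that
\begin{equation}\label{eq:rayI}
 v_{\rm I}=2v_0-v_{\rm EPR}\quad\text{has}\quad
 I(C:DE|A)=0\quad\text{and}\quad\ing(AB:CD)=-2 .
\end{equation}

\begin{table}[h]
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l||ccccc|cccccccccc}
 &$A$&$B$&$C$&$D$&$E$&$AB$&$AC$&$AD$&$AE$&$BC$&$BD$&$BE$&$CD$&$CE$&$DE$\\
\hline\hline
$v_0$        &2&2&1&1&1&2&2&2&2&2&2&2&2&2&2\\
$v_{\rm EPR}$&1&1&0&0&0&0&1&1&1&1&1&1&0&0&0\\ \hline
$v_{\rm I}$  &3&3&2&2&2&4&3&3&3&3&3&3&4&4&4\\
$v_{\rm II}$ &3&3&3&3&2&4&4&4&5&4&4&5&6&5&5
\end{tabular}
\caption{Two stabiliser vectors, and two poly-quantoids which violate
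\eqref{eq:ing}.}
\label{tab:rays}
\end{table}

\subsection{Markov states}

We need the structure theorem of Hayden, Jozsa, Petz and Winter.

\begin{theorem}[\cite{HJPW}]\label{thm:HJPW}
If $I(C:E|A)=0$, then the support of $\rho_A$ has a decomposition
$\bigoplus_z L_z\otimes R_z$ in which
\[
 \rho_{ACE}=\bigoplus_z p_z\,\rho_{CL_z}\otimes\rho_{R_zE},
\]
where $p$ is a probability distribution and $\rho_{CL_z}$, $\rho_{R_zE}$ are
states.
\end{theorem}

\section{Equalities which force the Ingleton inequality}\label{sec:force}

\subsection{Consequences of the classic inequalities}

\begin{lemma}\label{lem:masks}
Let $x,y,z$ be distinct parties with $z\notin\{a,b\}$ and
$\{x,y\}\ne\{a,b\}$. Then every poly-quantoid satisfies
$\ing(ab:cd)+I(x:y|z)\ge0$.
\end{lemma}

\begin{proof}
Up to $a\leftrightarrow b$ and $c\leftrightarrow d$ there are five cases.
Writing $\ing=\ing(ab:cd)$, we obtain from \eqref{eq:cmi} and
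\eqref{eq:ingpairs}
\begin{align*}
 \ing+I(a:c|d)&=I(c:d|a)+I(a:c|b)+I(a:b|d),\\
 \ing+I(a:c|e)&=I(c:d|a)+I(a:c|b)+I(a:b|e),\\
 \ing+I(c:d|e)&=I(c:d|a)+I(c:d|b)+I(a:b|e),\\
 \ing+I(a:e|c)&=I(c:d|a)+I(a:e|b)+I(a:b|c),\\
 \ing+I(c:e|d)&=I(c:d|a)+I(c:e|b)+I(a:b|d).\qedhere
\end{align*}
\end{proof}

The first three identities are known from the classical theory
\cite{MS,Stu}, where they are written without the purifying party.

\subsection{An inequality with one constraint}

The lemma says nothing when the conditioning party is $a$ or $b$. For that case
we introduce
\begin{align}
 \Delta&=\ing(ab:cd)+I(c:e|a)\nonumber\\
 &=S(ad)+S(ae)-S(cd)-S(ce)+2S(c|a)+I(a:c|b).\label{eq:Delta}
\end{align}
The second line follows from \eqref{eq:cmi} and \eqref{eq:ingpairs}. It is
symmetric in $d$ and $e$, so that
\begin{equation}\label{eq:swap}
 \ing(ab:cd)+I(c:e|a)=\ing(ab:ce)+I(c:d|a).
\end{equation}

\begin{theorem}\label{thm:one}
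Every 4-party quantum state with
\[
 I(C:E|A)=S(C|A)+S(C|BD)=0
\]
satisfies $\ing(AB:CD)\ge0$.
\end{theorem}

By \eqref{eq:rayI}, this fails for general poly-quantoids. As in \cite{LW,CLW},
the proof begins by measuring the label $z$ of Theorem~\ref{thm:HJPW}. Here the
measurement may disturb both $\rho_{AB}$ and $\rho_{AD}$. The form
\eqref{eq:Delta} is chosen so that this does no harm.

\begin{proof}
Let $\ket\psi$ be a purification on $ABCDE$, and take
$(a,b,c,d,e)=(A,B,C,D,E)$ in \eqref{eq:Delta}. We have to show that
$\Delta\ge0$. Apply Theorem~\ref{thm:HJPW}, let $\Pi_z$ be the projector onto
$L_z\otimes R_z$, and put $\ket{\psi_z}=\Pi_z\ket\psi/\sqrt{p_z}$. A subscript
$z$ will indicate a quantity evaluated on $\psi_z$.

\emph{Step 1: $\Delta\ge\sum_zp_z\Delta_z$.}
Put $\chi(J)=S(J)-\sum_zp_zS_z(J)$. Since $\psi$ and the $\psi_z$ are pure,
$\chi(AD)=\chi(BCE)$. Since $\rho_{ACE}$ is block diagonal,
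\[
 \chi(A)=\chi(AC)=\chi(AE)=H(p).
\]
For $J\subseteq BCDE$, the marginal of $\psi$ on $J$ is the average of the
marginals of the $\psi_z$. Thus $\chi(J)$ is the mutual information between $J$
and the classical outcome $Z$ of the measurement $\{\Pi_z\}$. It is monotone in
$J$ and at most $H(p)$. From \eqref{eq:Delta},
\begin{align*}
 \Delta-\sum_zp_z\Delta_z
 &=\bigl[\chi(BCE)-\chi(CE)\bigr]+\bigl[H(p)-\chi(CD)\bigr]\\
 &\qquad+\Bigl[I(A:C|B)-\sum_zp_zI_z(A:C|B)\Bigr].
\end{align*}
The first two brackets are therefore non-negative. The measurement is a channel
from $A$ to $AZ$, so it cannot increase the conditional mutual information with
$C$ given $B$. By the chain rule,
\[
 I(A:C|B)\ge I(Z:C|B)+\sum_zp_zI_z(A:C|B),
\]
and the third bracket is non-negative too.

\emph{Step 2: $\Delta_z\ge0$.}
Fix $z$ and drop it from the notation. Now $A=LR$, and $CL$ is uncorrelated
with $RE$. Hence $S(C|A)=S(C|L)$ and
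\[
 S(AE)-S(CE)+S(C|A)=S(L|C)+S(R|E).
\]
We also have the identities
\begin{align*}
 S(AD)-S(CD)+S(C|L)&=I(C:RD|L)+S(L|CD)+S(R|LCD),\\
 S(L|C)+I(A:C|B)&=S(L|B)+I(L:B|C)+I(R:C|BL).
\end{align*}
Substituting all three in \eqref{eq:Delta} gives
\begin{align*}
 \Delta_z&=I(C:RD|L)+I(L:B|C)+I(R:C|BL)\\
 &\qquad+\bigl[S(L|B)+S(L|CD)\bigr]+\bigl[S(R|E)+S(R|LCD)\bigr].
\end{align*}
Each of the five terms is non-negative, by (SSA) or (WMO).
\end{proof}

The theorem concerns a pure 5-party state, so it remains true under every
permutation of the five parties. Each of the $30$ equalities $I(x:y|z)=0$ thus
implies, on its own, an inequality which does not follow from it and the
classic ones.

\section{An Ingleton violation with an uncorrelated purifier}
\label{sec:example}

\subsection{Uniform classical distributions}

Call a distribution of $x=(x_A,x_B,x_C,x_D)$ \emph{quasi-uniform} if it, and
each of its marginals, is uniform on its support. Let $\Omega$ be the support.
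Then each value of $x_J$ which occurs is taken by the same number $k_J$ of
points of $\Omega$, and the Shannon entropy of $x_J$ is
$h(J)=\log|\Omega|-\log k_J$.

Such distributions can violate \eqref{eq:ing}, by the type argument of Chan and
Yeung \cite{CY}. Start from the standard example in which $x_C,x_D$ are
independent uniform bits, $x_A=x_C\vee x_D$ and $x_B=x_C\wedge x_D$. It has four
equally likely outcomes, and $\ing(AB:CD)=-I(A:B)<0$. Take the uniform
distribution on the sequences of length $4n$ in which each outcome occurs $n$
times. It is quasi-uniform, because permutations of the positions act
transitively on its support. Its entropies are $4n$ times the original ones, up
to $O(\log n)$, so it violates \eqref{eq:ing} for large $n$. Taking two
independent copies, we may also assume that every $k_J$ is a perfect square.

\subsection{The state}

\begin{proposition}\label{prop:example}
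Let $h$ be the entropy function of a quasi-uniform distribution in which every
$k_J$ is a perfect square. There is a pure state on $ABCDE$ with
\[
 I(AB:E)=I(C:E)=I(D:E)=0
\]
on which $\ing(AB:CD)$ takes the same value as on $h$. In particular, these
three equalities are compatible with $\ing(AB:CD)<0$.
\end{proposition}

The idea is to give $E$ only one-time pad keys. The further information which
is needed to decohere the marginals is stored in maximally entangled pairs, by
dense coding \cite{BW}.

\begin{proof}
Group the four parties into the three blocks $AB$, $C$ and $D$. For a block
$P$, let $P'$ be the union of the other two. Whatever we give to the block $AB$
is held by $A$, apart from $x_B$.

For each block $P$, choose a map $\iota_P:\Omega\to\mathbb Z_{k_P}$ which is a
bijection on every set of points with a fixed value of $x_P$. Let $\mathcal K$
be the set of pairs $\kappa=(x,u)$, where $x\in\Omega$ and $u=(u_P)_P$ is a
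triple of keys $u_P\in\mathbb Z_{k_P}$. Put
\[
 t_P=\iota_P(x)+u_P,\qquad
 \lambda_P(\kappa)=\bigl(x_{P'},(t_Q)_{Q\ne P}\bigr).
\]
Each value of $\lambda_P$ is taken exactly $k_{P'}k_P$ times. Indeed, there are
$k_{P'}$ choices of $x$ and $k_P$ choices of $u_P$, and the other two keys are
then determined. Let $m_P=\sqrt{k_{P'}k_P}$, and choose a map
$r_P:\mathcal K\to\{1,\dots,m_P^2\}$ which is a bijection on every level set of
$\lambda_P$.

Each of the two blocks other than $P$ receives a register of dimension $m_P$.
Let $\ket{\Phi^P_r}$, $1\le r\le m_P^2$, be an orthonormal basis of maximally
entangled states of these two registers. Each party $j$ also holds $x_j$, each
block $P$ holds $t_P$, and $E$ holds $u$. Define
\[
 \ket\Psi=\frac1{\sqrt{|\mathcal K|}}\sum_{\kappa\in\mathcal K}
 \ket x\,\ket t\,\ket u\otimes\bigotimes_P\ket{\Phi^P_{r_P(\kappa)}} .
\]

Fix a block $P$ and trace out $P'$. If $\kappa\ne\kappa'$, then they differ in
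$\lambda_P$ or in $r_P$. Since $P'$ holds $\lambda_P$ and both halves of
$\Phi^P$, all cross terms vanish. The block $P$ holds one half of each of the
other two entangled states, and these halves are maximally mixed for every
$\kappa$. Hence
\[
 \rho_{PE}=\frac1{|\mathcal K|}\sum_\kappa\proj{x_P,t_P,u}\otimes
 \bigotimes_{Q\ne P}\frac{\mathbf 1}{m_Q}.
\]
The map $\kappa\mapsto(x_P,t_P,u)$ is a bijection onto the product of the
support of $x_P$, the group $\mathbb Z_{k_P}$ and the set of key triples. So
$\rho_{PE}$ is a product state, and $I(P:E)=0$. Moreover,
\begin{equation}\label{eq:SP}
 S(P')=S(PE)=\log|\Omega|+\sum_Q\log k_Q+\sum_{Q\ne P}\log m_Q .
\end{equation}

Let $\mu(J)$ be the logarithm of the total dimension of the registers held by
$J$, other than $x_J$. It is additive over the parties, and
\[
 \mu(P')=\sum_{Q\ne P}\log k_Q+2\log m_P+\sum_{Q\ne P}\log m_Q .
\]
As $m_P^2=k_{P'}k_P$, equation \eqref{eq:SP} says that
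$S(P')=h(P')+\mu(P')$. But $\rho_{P'}$ is supported on a space of dimension
$2^{h(P')+\mu(P')}$, so it is maximally mixed there. In other words, it is the
classical marginal of $x_{P'}$ tensored with maximally mixed registers. Thus
$S(J)=h(J)+\mu(J)$ whenever $J$ is contained in $ABC$, $ABD$ or $CD$. All sets
occurring in \eqref{eq:ing} are of this kind, and $\mu$ cancels because
\eqref{eq:ing} is balanced.
\end{proof}

\begin{remark}
In this state each party $j\in\{A,B,C,D\}$ has conditional entropy $-S(j)$
given the other three. So $\rho_{ABCD}$ is not separable, and its entropy
vector is not a limit of classical ones. It is an Ingleton violation of the
kind asked for in \cite{LMRW}.
\end{remark}

\section{Entropies of Markov states}\label{sec:markov}

\begin{theorem}\label{thm:main}
Consider one equality $I(X:Y|Z)=0$, with $X,Y,Z,W$ as in \eqref{eq:general}.
\begin{enumerate}
\item[(a)] If $|Z|\le1$ and $|W|\le1$, then the entropy vectors of the 4-party
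states which satisfy it generate exactly the convex cone
\[
 \{S\in\Lambda_4:\ I(X:Y|Z)=0\}.
\]
\item[(b)] Otherwise, some state satisfies the equality and has its entropy
vector outside $\Lambda_4$.
\end{enumerate}
\end{theorem}

In terms of $\rho_{ABCD}$ alone, part (a) applies to each of the equalities
\[
 I(A:BC|D)=0,\qquad S(C|A)+S(C|B)=0,\qquad S(CD|A)+S(CD|B)=0 .
\]
Under any one of them, a homogeneous linear inequality holds for all quantum
states if and only if it holds for stabiliser states. In these three cases the
cone in (a) is strictly smaller than the corresponding face of $\Gamma_4$,
since that face contains a permutation of $v_{\rm I}$.

\begin{proof}
(a) By the chain rule, moving a party from $X$ or $Y$ into $Z$ or $W$ does not
increase $I(X:Y|Z)$. Since $|X|+|Y|\ge3$, we can move parties until $Z$ and $W$
are singletons and $X,Y$ have sizes $1$ and $2$, in some order. After
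relabelling, the state therefore satisfies $I(C:DE|A)=I(C:DE|B)=0$, and so
\begin{equation}\label{eq:four}
 I(C:D|A)=I(C:E|A)=I(C:D|B)=I(C:E|B)=0 .
\end{equation}
We check all $30$ inequalities $\ing(ab:cd)\ge0$.

Suppose that $\{a,b\}\ne\{A,B\}$. Choose $z\in\{A,B\}\setminus\{a,b\}$, and let
$\{x,y\}$ be one of $\{C,D\}$, $\{C,E\}$ which differs from $\{a,b\}$. Then
$I(x:y|z)=0$ by \eqref{eq:four}, and Lemma~\ref{lem:masks} gives the
inequality.

Three inequalities remain. Theorem~\ref{thm:one} gives $\ing(AB:CD)\ge0$ and,
with $D$ and $E$ exchanged, $\ing(AB:CE)\ge0$. Finally, \eqref{eq:swap} with
$(c,d,e)=(D,C,E)$ and \eqref{eq:four} give
\[
 \ing(AB:DE)=\ing(AB:CD)+I(D:E|A)\ge0 .
\]
So the entropy vector lies in $\Lambda_4$.

Conversely, by Theorem~\ref{thm:LMRW} every vector in $\Lambda_4$ is a positive
combination of entropy vectors of stabiliser states. If the vector satisfies
$I(X:Y|Z)=0$, so does every term of the combination, because $I(X:Y|Z)$ is
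non-negative on each.

(b) By \eqref{eq:general} we may assume that $|W|\ge2$, so $X$, $Y$ and $Z$
together contain at most three parties. After relabelling, the equality is
$I(A:E)=0$, $I(A:E|B)=0$ or $I(AB:E)=0$. All three hold for the
Ingleton-violating state of Proposition~\ref{prop:example}.
\end{proof}

We now return to the observation that pure 4-party states obey \eqref{eq:ing}.
Such states saturate the sixteen \emph{elementary} instances of (WMO),
\begin{equation}\label{eq:sixteen}
 I(x:E)=S(x)+S(x|yuv)\ge0,\qquad I(x:E|y)=S(x|y)+S(x|uv)\ge0,
\end{equation}
where $\{x,y,u,v\}=\{A,B,C,D\}$.

\begin{theorem}\label{thm:wmo}
A set of equalities in \eqref{eq:sixteen} implies $\ing(AB:CD)\ge0$ for all
4-party states if and only if it contains an equality other than the following
six:
\[
 I(A:E)=I(B:E)=I(C:E)=I(D:E)=I(A:E|B)=I(B:E|A)=0 .
\]
\end{theorem}

\begin{proof}
The Ingleton-violating state of Proposition~\ref{prop:example} satisfies all
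six. The other ten have the form $I(x:E|y)=0$. In six of them $y\in\{C,D\}$,
and Lemma~\ref{lem:masks} applies. In the last four, $x\in\{C,D\}$ and
$y\in\{A,B\}$. These are covered by Theorem~\ref{thm:one} and the symmetries of
\eqref{eq:ing}.
\end{proof}

\section{Pure states of more parties}\label{sec:pure}

\subsection{Removing the purifying system}

The next lemma is the formula for asymptotic entanglement of assistance
\cite{SVW}, achieved by a random measurement as in \cite{HOW}. We include a
proof because we need a single measurement which works for all subsets.

\begin{lemma}\label{lem:min}
Let $S$ be the entropy vector of an $N$-party state $\rho$. Then
$J\mapsto\min\{S(J),S(J^c)\}$ lies in the closed convex cone generated by the
entropy vectors of pure $N$-party states.
\end{lemma}

\begin{proof}
Let $\ket\psi$ purify $\rho^{\otimes n}$ with a system $R$. Let $g$ be a
standard complex Gaussian vector in $R$, so that $\mathbb E\,\proj g=\mathbf 1$
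and $\mathbb E\,\proj g^{\otimes2}=\mathbf 1+F$, where $F$ is the swap. Put
$\ket{\psi_g}=(\mathbf 1\otimes\langle g|)\ket\psi$. Let $S_g$ be the entropy
vector of $\psi_g$ after normalisation, and let
\[
 T_n(J)=\mathbb E\bigl[\|\psi_g\|^2S_g(J)\bigr].
\]
This is an average of entropy vectors of pure $N$-party states. Fix $J$ and put
$s=\min\{S(J),S(J^c)\}$. We show that $T_n(J)/n\to s$. Concavity of the
entropy, applied to $J$ and to $J^c$, gives $T_n(J)\le ns$.

For the lower bound we may assume that $s>0$. Take $0<\varepsilon<s/2$. Let $P$
and $Q$ project onto the eigenspaces of $\rho_J^{\otimes n}$ and
$\rho_{J^c}^{\otimes n}$ with eigenvalue at most $2^{-n(s-\varepsilon)}$, and
put $\ket\varphi=(P\otimes Q\otimes\mathbf 1)\ket\psi$. By the law of large
numbers, $\|\varphi-\psi\|\to0$. The marginals of $\varphi$ satisfy
$\varphi_J\le P\rho_J^{\otimes n}P$ and
$\varphi_{J^c}\le Q\rho_{J^c}^{\otimes n}Q$. Define $\varphi_g$ like $\psi_g$,
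and let $\sigma_g$ be its unnormalised marginal on $J$. Then
\[
 \mathbb E\tr\sigma_g^2=\tr\varphi_J^2+\tr\varphi_{JR}^2
 =\tr\varphi_J^2+\tr\varphi_{J^c}^2\le2\cdot2^{-n(s-\varepsilon)} .
\]
Let $r=\lceil2^{n(s-2\varepsilon)}\rceil$, and let $\Pi_g$ project onto $r$
eigenvectors with the largest eigenvalues of the marginal of $\psi_g$ on $J$.
By the Cauchy--Schwarz inequality,
\[
 \mathbb E\|\Pi_g\psi_g\|^2
 \le2\|\psi-\varphi\|^2+2\sqrt{r\,\mathbb E\tr\sigma_g^2}\longrightarrow0 .
\]
All other eigenvalues of the normalised marginal are at most $1/r$. Hence
\[
 T_n(J)\ge\bigl(1-\mathbb E\|\Pi_g\psi_g\|^2\bigr)\log r
 \ge(1-o(1))\,n(s-2\varepsilon).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:light}
Let $L=\sum_Jc_JS(J)$ be a balanced expression on $N$ parties. Suppose that the
parties have positive weights $w_x$ such that $w(J)\le w(J^c)$ whenever
$c_J\ne0$, with equality for at most one pair $\{J_0,J_0^c\}$. Then $L\ge0$
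holds for all pure $N$-party states if and only if it holds for all $N$-party
states.
\end{proposition}

\begin{proof}
Suppose that $L<0$ on some state. Uncorrelated local systems can be added
without changing $L$. If the pair $\{J_0,J_0^c\}$ exists, first add one such
system so that $S(J_0)=S(J_0^c)$. Then give each party $x$ a system of entropy
$tw_x$. For large $t$ we have $S(J)\le S(J^c)$ whenever $c_J\ne0$. So $L$ is
negative on the vector of Lemma~\ref{lem:min}, and hence on some pure state.
The other implication is trivial.
\end{proof}

\subsection{Kinser's inequalities}

For $N\ge4$, Kinser's inequality \cite{Kin}, in the form used in \cite{LMRW},
is $K[N]\ge0$, where
\[
 K[N]=I(1:N|3)+S(1N)-S(12)-S(3N)+S(23)+\sum_{k=4}^NI(2:k-1|k).
\]
It is balanced, and $K[4]=\ing(34:12)$.

\begin{theorem}\label{thm:kinser}
Let $N\ge4$. The inequality $K[N]\ge0$ holds for all pure $N$-party states if
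and only if $N\le5$.
\end{theorem}

\begin{proof}
The case $N=4$ is in \cite{LMRW}. For a pure 5-party state we have
$S(135)=S(24)$, $S(234)=S(15)$, $S(245)=S(13)$ and $S(12)=S(345)$. Therefore
\[
 K[5]=\bigl[S(2|3)+S(2|5)\bigr]+I(3:5|4)\ge0 .
\]

Now let $N\ge6$. Take four random variables with $K[4]<0$, and let the
variables $5,\dots,N$ be equal to the fourth. Then $K[N]=K[4]<0$. It remains to
find weights for Proposition~\ref{prop:light}. Every set in $K[N]$ has at most
three elements, so equal weights work for $N\ge7$. For $N=6$ take
\[
 (w_1,\dots,w_6)=(3,1,2,3,3,2),
\]
with total weight $14$. Singletons and pairs have weight at most $6$. The
triples which occur are $234$ and $256$, of weight $6$, and the complementary
triples $136$ and $245$, of weight $7$.
\end{proof}

\section{The 4-party quantum entropy cone}\label{sec:cone}

Linden and Winter \cite{LW} computed the extreme rays of $\Gamma_4$. There are
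$76$ of them, in eight classes under permutations of the five parties. Six
classes are realised by states; they are rays 1--6 of \cite{LMRW}. The other
two are the classes of $v_{\rm I}$ and $v_{\rm II}$. Only the first of these
needs to be considered.

\begin{theorem}\label{thm:ray}
If $v_{\rm I}\in\Sig_4$, then $v_{\rm II}\in\Sig_4$. Hence $\Sig_4=\Gamma_4$ if
and only if $2v_0-v_{\rm EPR}\in\Sig_4$.
\end{theorem}

\begin{proof}
Add an uncorrelated uniform bit to each of $C$ and $D$. This turns $v_{\rm I}$
into a vector $f\in\Sig_4$ on the subsets of $ABCD$. It has value $3$ on
singletons, $4$ on pairs other than $CD$, and $5$ on triples, while $f(CD)=6$
and $f(ABCD)=4$.

Now adjoin an uncorrelated fifth party of entropy $2$, which gives a vector in
$\Sig_5$. By continuity, Lemma~\ref{lem:min} applies to it. The closed convex
cone generated by pure 5-party states is $\Sig_4$, so
\[
 J\longmapsto\min\{f(J),\ f(ABCD\setminus J)+2\},\qquad J\subseteq ABCD,
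\]
lies in $\Sig_4$. This vector agrees with $f$, except that its value on $ABCD$
is $2$. It is therefore $v_{\rm II}$. The second statement follows from the
list of extreme rays, since $\Sig_4$ is convex and is invariant under
permutations of the five parties.
\end{proof}

\section{Conclusion}

On the faces of $\Gamma_4$ covered by Theorem~\ref{thm:main}(a), general
quantum states generate no more than stabiliser states do. Every other single
equality in (SSA) or (WMO) leaves room for a violation of an Ingleton
inequality.

We have not proved a new unconstrained inequality. Theorem~\ref{thm:one} relies
on the structure of exact Markov states. It does not exclude that $v_{\rm I}$
is a limit of entropy vectors which lie slightly off the face. By
Theorem~\ref{thm:ray}, whether this happens decides whether
$\Sig_4=\Gamma_4$. Our proof suggests a specific candidate, namely that the
quantity $\Delta$ of \eqref{eq:Delta} is always non-negative.

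\begin{question}
Does every 4-party quantum state satisfy
\[
 \ing(AB:CD)+S(C|A)+S(C|BD)\ge0\,?
\]
\end{question}

This inequality holds on $\Lambda_4$. By Theorem~\ref{thm:one} and
\eqref{eq:swap}, it also holds whenever $I(C:E|A)=0$ or $I(C:D|A)=0$. It fails
on $v_{\rm I}$, so a positive answer would show that $\Sig_4\ne\Gamma_4$.

\end{document}
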